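# The Exact Regret Exponent of Overparameterized Neural-Network Outcome Weighted Learning under Latent Low-Dimensional Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-network outcome weighted learning (NNOWL) is expected to learn treatment rules efficiently when the treatment effect depends on a few unknown combinations of the covariates. We determine how far this expectation holds for global minimizers of the penalized logistic objective with one hidden ReLU layer. Let the covariate dimension $d$ be fixed, and let the log ratio of the mean rewards be a $t$-Hölder function of $r<d$ linear combinations, with $t<(r+3)/2$. Under bounded weights, and with the covariate density and total mean reward bounded above and below, the worst-case regret of optimally tuned networks with more neurons than patients is, up to logarithmic factors,

$$
n^{-t/(2t+d_*)},\qquad d_*=\frac{d\,(r+3)}{d+3}.
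$$

The effective dimension $d_*$ lies strictly between $r$ and $\min(d,r+3)$. The lower bound is attained by a trial with uniform covariates. It holds simultaneously for all positive penalty levels, for both ridge and $\ell_1$ path-norm penalties, so no tuning method can avoid it. In contrast, the same objective with about $n^{r/(2t+r)}$ neurons attains the minimax regret $n^{-t/(2t+r)}$ up to a logarithm. Overparameterization therefore costs exactly $3(d-r)/(d+3)$ additional dimensions.

*Keywords:* Convergence rate; Effective dimension; Individualized treatment rule; Multi-index model; Variation norm; Weight decay

## 1 Introduction

A randomized trial may record many baseline measurements even though only a few summaries of them determine which treatment is better. An individualized treatment rule (ITR) should ideally be learned at a rate governed by the number of these summaries. Outcome weighted learning (OWL) estimates an ITR by classifying the assigned treatments, with each patient weighted by the observed reward (Zhao et al., 2012). Residual weighted learning (RWL) first subtracts a main effect from the reward (Zhou et al., 2017).

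Wang (2026) studied both methods with single hidden-layer networks. Two attractions of that theory are that its bounds do not depend on the width, and that they improve under latent structure. When the target is a Lipschitz function of $r$ linear combinations of the covariates, the excess surrogate risk is $O(n^{-1/(r+5)})$. The analysis descends from Bach (2017), who obtained $n^{-1/(r+3)}$ up to a logarithm. The resulting regret exponents, $1/(2r+10)$ and $1/(2r+6)$, fall short of the exponent $1/(r+2)$ available when the combinations are known.

It has been unclear whether this shortfall belongs to the proofs or to the estimator. Without latent structure, localization shows that norm-penalized wide networks are nearly minimax in regression (Parhi and Nowak, 2023; Yang and Zhou, 2024; Li et al., 2026). With latent structure, near-minimax rates are known for networks of controlled size (Bauer and Kohler, 2019; Schmidt-Hieber, 2020). There are also signs that the norm alone is not enough. Ardeshir et al. (2023) showed that minimum-norm interpolants of parity data need not be ridge functions and can be statistically suboptimal in high dimension. Parkinson et al. (2025) showed that extra linear layers strengthen the bias toward low-dimensional functions. To our knowledge, the rate of the penalized wide network on a latent-subspace model has not been determined, either for prediction error or for regret.

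This article determines it, up to logarithmic factors, for the logistic loss in fixed dimension under the conditions of Section 2.1. There are three contributions. First, for smoothness $t<(r+3)/2$, we prove that wide NNOWL attains regret $(\log n/n)^{t/(2t+d_*)}$. This exponent is larger than those just quoted. Second, for every $t>0$, we construct a trial on which every global minimizer, at every positive penalty level, has regret at least of this order up to logarithms. This is the main result. A lower bound on prediction error would not suffice, because a badly shrunken score can still select the correct treatment. Third, for $t<(r+3)/2$, we show that a suitably narrow network with the same objective is minimax up to a logarithm. The loss is thus caused by the width, and no amount of weight decay repairs it.

Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

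## 2 Methodology

### 2.1 Trials with Latent Low-Dimensional Structure

We observe $n$ independent copies of $(X,A,R)$, with covariates $X\in[0,1]^d$, treatment $A\in\{-1,1\}$, reward $R\ge0$ and known propensity $\pi$. Put

$$
W=\frac{R}{\pi(A,X)},\qquad \mu_a(x)=\mathbb E[R\mid X=x,A=a].
$$

A score $f$ recommends $\operatorname{sign}f(x)$, with a fixed convention at zero. Its regret, the value lost relative to the optimal ITR, is

$$
\operatorname{Reg}(f)=\mathbb E\big[\,|\mu_1-\mu_{-1}|(X)\;\mathbb I\{\operatorname{sign}f(X)\ne\operatorname{sign}(\mu_1-\mu_{-1})(X)\}\big].
$$

With $\ell(u)=\log(1+e^{-u})$, the surrogate risk $\mathcal R_\ell(f)=\mathbb E[W\ell(Af(X))]$ is minimized by $f_*=\log(\mu_1/\mu_{-1})$. Write $\mathcal E(f)=\mathcal R_\ell(f)-\mathcal R_\ell(f_*)$.

Fix integers $1\le r<d$ and constants $t>0$ and $B\ge2$. Let $\mathcal P$ be the class of trials satisfying:

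1. $X$ has a density between $1/B$ and $B$.
2. $W\le B$ and $\mu_1+\mu_{-1}\ge1/B$.
3. $f_*(x)=g(U^\top x)$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns and $\|g\|_{C^t(\mathbb R^r)}\le1$.

Here $C^t$ is the Hölder space of order $t$, with $C^1$ meaning bounded and Lipschitz. In particular, $|f_*|\le1$. No smoothness is required of the main effect $\mu_1+\mu_{-1}$.

### 2.2 NNOWL with Ridge and Variable-Selection Penalties

For $\theta=(w,b)$, let $\sigma_\theta(x)=(w^\top x+b)_+$. Fix any norm $\|\cdot\|$ on $\mathbb R^{d+1}$, and let $P_n$ and $P$ denote empirical and population means. The estimator of width $m$ is a global minimizer of

$$
P_n\{W\ell(Af(X))\}+\lambda\sum_{j=1}^m|\zeta_j|\,\|\theta_j\|,\qquad f=\sum_{j=1}^m\zeta_j\sigma_{\theta_j}. \tag{1}
$$

We call $\sum_j|\zeta_j|\|\theta_j\|$ the *cost* of the network.

For the Euclidean norm, rescaling each neuron shows that (1) has the same minimizing functions as the penalty $(\lambda/2)\sum_j(\zeta_j^2+\|\theta_j\|_2^2)$. This is NNOWL-Ridge. A weighted $\ell_1$ norm gives the path-norm form of NNOWL-VS, the form used in the rate analysis of Wang (2026).

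Define the variation norm

$$
V_1(f)=\inf\Big\{\int|d\nu|:\ f=\int_{\|\theta\|=1}\sigma_\theta\,d\nu(\theta)\text{ on }[0,1]^d\Big\},
$$

and let $\mathcal F_1=\{f:V_1(f)<\infty\}$. By Carathéodory's theorem, the values of any $f\in\mathcal F_1$ at $X_1,\dots,X_n$ are reproduced by a network with $n+1$ neurons and cost at most $V_1(f)$. Hence, for $m>n$, every global minimizer of (1) also solves

$$
\min_{f\in\mathcal F_1}\ P_n\{W\ell(Af(X))\}+\lambda V_1(f). \tag{2}
$$

We call any solution $\hat f_\lambda$ of (2) a *wide estimator*. Our results apply to all solutions, so uniqueness is not needed.

## 3 Theoretical Results

Throughout, $L=\log n$ and $n$ is sufficiently large. Constants $c,C>0$ may depend on $d,r,t,B$ and the norm, and may change from line to line. Integrals and $\|\cdot\|_1$ refer to Lebesgue measure on $[0,1]^d$, and $\|\cdot\|_\infty$ is the supremum over that cube. Put

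$$
d_*=\frac{d(r+3)}{d+3},\qquad \delta_n=\Big(\frac Ln\Big)^{t/(2t+d_*)}.
$$

### 3.1 Excess Risk and Approximation Error

The logistic excess risk is quadratic for small errors and linear for large ones. Let $\omega(u)=\min(u^2,|u|)$.

**Lemma 3.1.** *For every trial in $\mathcal P$ and every bounded measurable $f$,*

$$
c\int\omega(f-f_*)\le\mathcal E(f)\le C\int\omega(f-f_*),\qquad \operatorname{Reg}(f)\le C\sqrt{\mathcal E(f)}.
$$

We use two known approximation results.

**Lemma 3.2.**

*(a) If $t<(r+3)/2$ and $0<\delta\le1$, then for every trial in $\mathcal P$ there is a network $f_0$ with at most $\lceil\delta^{-r/t}\rceil$ neurons, cost at most $C\delta^{1-(r+3)/(2t)}$, and $\|f_0-f_*\|_\infty\le C\delta$.*

*(b) For $v$ in the Sobolev space $H^{(d+3)/2}(\mathbb R^d)$, we have $V_1(v)\le C\|v\|_{H^{(d+3)/2}}$.*

Part (a) follows from the theorem stated in Section 2 of Yang and Zhou (2024). For $t<(r+3)/2$, it approximates the unit $C^t$ ball on the unit ball of $\mathbb R^r$, by $N$ neurons of cost at most $M$, with uniform error $C\max\{N^{-t/r},M^{-2t/(r+3-2t)}\}$. We rescale the domain and compose with $U^\top$. Part (b) is Theorem 1 of Mao et al. (2024), after the domain is rescaled.

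### 3.2 Convergence Rates for Wide Networks

For a dyadic side length $h\le1$, define

$$
a_h=\sqrt{\frac{L}{nh^d}},\qquad b_h=a_hh^{(d+3)/2}=h^{3/2}\sqrt{\frac Ln}.
$$

The first quantity is the size of the noise averaged over a cube of side $h$. The second bounds the correlation between a neuron and the noise at finer scales.

**Lemma 3.3.** *Let $Z=(X,A,W)$ come from a trial in $\mathcal P$. Let $\varphi(u;Z)$ be $\Lambda$-Lipschitz in $u$, with $\varphi(0;Z)=0$. With probability at least $1-n^{-2}$, for all dyadic $h$ with $a_h\le1$ and all $f$ with $V_1(f)\le n^4$,*

$$
|(P_n-P)\varphi(f(X);Z)|\le C\Lambda\{a_h\|f\|_1+b_hV_1(f)+n^{-1}\}.
$$

Splitting noise into coarse and fine parts is familiar from trend filtering (Wang et al., 2016). Here the use of the $L_1$ norm lets us handle the logistic loss without bounding or clipping the network.

**Proposition 3.4.** *There are constants $c_1,C_1>0$ with the following property. Fix a trial in $\mathcal P$ and a function $f_0$ with $V_1(f_0)\le n^3$. With probability at least $1-n^{-2}$, for all dyadic $h$ with $a_h\le c_1$, all $\lambda\ge C_1b_h$ and all wide estimators,*

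$$
\mathcal E(\hat f_\lambda)+\lambda V_1(\hat f_\lambda)\le C\{\mathcal E(f_0)+\lambda V_1(f_0)+a_h^2\}.
$$

**Theorem 3.5.** *Let $t<(r+3)/2$, and put $\lambda_n=\delta_n^{1+(r+3)/(2t)}$. For every trial in $\mathcal P$, with probability at least $1-n^{-2}$, every wide estimator with $\lambda\in[\lambda_n,2\lambda_n]$ satisfies*

$$
\mathcal E(\hat f_\lambda)\le C\delta_n^2,\qquad\operatorname{Reg}(\hat f_\lambda)\le C\delta_n.
$$

Knowledge of $r$ and $t$ is not needed for the regret bound. Choose $\lambda$ among the powers of two in $[n^{-3},1]$ by maximizing the inverse-probability-weighted value on an independent sample of size $n$. By Hoeffding's inequality, this adds only $O(\sqrt{L/n})$ to the regret.

### 3.3 Lower Bound for Every Tuning

The rate $\delta_n$ involves the ambient dimension. The main theorem shows that this dependence is real.

**Theorem 3.6.** *Let $1\le r<d$ and $t>0$. There is a constant $K$ such that, for each sufficiently large $n$, some trial in $\mathcal P$ has the following properties.*

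1. *The covariates are uniform, $\pi=1/2$, the rewards are binary, and $f_*$ depends only on the first $r$ coordinates.*
2. *With probability at least $1-C/\log n$, simultaneously for all $\lambda>0$ and all wide estimators,*

$$
\operatorname{Reg}(\hat f_\lambda)\ge\delta_n(\log n)^{-K}.
$$

The trial depends on $n$, as is usual in worst-case bounds, but it does not depend on $\lambda$. The theorem therefore covers cross-validation, and even an oracle that sees the true regret before choosing $\lambda$. Since the relevant directions are coordinates, the $\ell_1$ penalty receives exactly the structure it was designed for.

**Corollary 3.7.**

*(a) For $t<(r+3)/2$, both*

$$
\inf_{\lambda>0}\sup_{\mathcal P}\mathbb E\operatorname{Reg}(\hat f_\lambda)
\quad\text{and}\quad
\sup_{\mathcal P}\mathbb E\inf_{\lambda>0}\operatorname{Reg}(\hat f_\lambda)
$$

*equal $n^{-t/(2t+d_*)}$ up to logarithmic factors.*

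*(b) On the event in Theorem 3.6, $\mathcal E(\hat f_\lambda)\ge c\delta_n^2L^{-2K}$ for all $\lambda>0$. On the same event, the regret bound holds for every empirical risk minimizer over $\{V_1\le D\}$, for every $D\ge0$.*

*(c) Theorem 3.6 also holds for residual weighted learning with the true main effect, and for unweighted logistic classification with excess misclassification risk in place of regret.*

The formula for $d_*$ comes from a conflict between two scales. Up to logarithms, a penalty $\lambda=h^{3/2}n^{-1/2}$ lets the network fit noise on $d$-dimensional cubes of side $h$, with amplitude $(nh^d)^{-1/2}$. The same penalty erases an irregular $r$-dimensional signal of wavelength $k$ and amplitude $k^t$ once $\lambda$ exceeds $k^{t+(r+3)/2}$. The two amplitudes agree when $h^{d+3}=k^{r+3}$. The fitted noise then has $h^{-d}=k^{-d_*}$ degrees of freedom, although the signal needs only $k^{-r}$.

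Opposing a noise barrier to a shrinkage bias follows Bellec (2018), who did this for prediction error with convex penalties. Most of our proof is devoted to showing that both effects produce wrong *signs* on a set of substantial volume.

### 3.4 Convergence Rates for Narrow Networks

**Theorem 3.8.** *Let $t<(r+3)/2$ and $\epsilon_n=n^{-t/(2t+r)}$. Take*

$$
m=\lceil n^{r/(2t+r)}\rceil,\qquad \lambda=\epsilon_n^{1+(r+3)/(2t)}.
$$

*For every trial in $\mathcal P$, with probability at least $1-1/n$, every global minimizer of (1) has regret at most $C\epsilon_n\log n$.*

The proof is a standard covering argument, included to provide the comparison. No method improves the exponent $t/(2t+r)$, even when $U$ is known, because $\mathcal P$ contains the classical $r$-dimensional classification problem (Yang, 1999; Audibert and Tsybakov, 2007).

For example, take $r=2$, $d=25$ and a Lipschitz link, so that $d_*\approx4.46$. The regret exponent is $0.155$ for optimally tuned wide networks and $0.25$ for the narrow network. The earlier guarantees give $0.071$ (Wang, 2026) and $0.1$ (Bach, 2017).

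## 4 Conclusions

In the setting studied here, wide NNOWL adapts to latent structure only in part. Its effective dimension never exceeds $r+3$, so the exponent stays bounded away from zero as $d$ increases. Yet every irrelevant direction lowers the exponent, and neither ridge nor $\ell_1$ path-norm regularization restores the oracle rate. Width-independent upper bounds therefore do not imply that width is statistically free. For global minimizers, width needs tuning along with the penalty.

The results concern fixed $d$ and global minimizers. They do not describe early-stopped gradient descent, or the unnormalized proximal objective that Wang (2026) uses to compute NNOWL-VS. Theorem 3.6 establishes polynomial suboptimality for every smoothness, but we prove the matching upper bound only for $t<(r+3)/2$. Smoother links, intermediate widths and the exact logarithmic factors remain to be studied.

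## SUPPLEMENTARY MATERIAL

Write $T(u)=\tanh(u/2)$ and $u_-=\max(-u,0)$. We use the elementary inequalities

$$
T(u)^2\le\omega(u),\qquad |T(u)-u/2|\le\omega(u),\qquad \omega(u+v)\le4\{\omega(u)+\omega(v)\},
$$

together with

$$
a|u|\le\alpha\,\omega(u)+\frac{a^2}{4\alpha}\qquad(0<a\le\alpha). \tag{S.1}
$$

### S.1 Proof of Lemma 3.1

Let $G(u)=\log\{2\cosh(u/2)\}$. Then $\ell(Au)=G(u)-Au/2$ and $G'=T/2$. With $\bar\mu=\mu_1+\mu_{-1}\in[1/B,B]$, we have $\mu_1-\mu_{-1}=\bar\mu\,T(f_*)$. The conditional excess risk is therefore

$$
\bar\mu\{G(f)-G(f_*)-G'(f_*)(f-f_*)\}.
$$

We have $|G'|\le1/2$ and $0<G''\le1/4$, and $G''\ge c$ on $[-2,2]$. Since $|f_*|\le1$, the expression in braces is comparable to $\omega(f-f_*)$.

A wrong sign implies $|f_*|\le\min(1,|f-f_*|)$. Hence $\operatorname{Reg}(f)\le C\int\min(1,|f-f_*|)$, and the Cauchy–Schwarz inequality completes the proof. ∎

### S.2 Proof of Lemma 3.3

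Let $\mathcal S_n(f)=n^{-1}\sum_i\xi_if(X_i)$, with independent Rademacher signs $\xi_i$. Let $\Pi_h$ be the Lebesgue $L_2$ projection onto functions that are affine on each dyadic cube $Q$ of side $h$.

On $Q$, let $e_{Q,0},\dots,e_{Q,d}$ be the constant and the centered coordinate functions, normalized to have mean square one on $Q$ and set to zero outside $Q$. They are bounded by $\sqrt3$, and

$$
\Pi_hf=\sum_{Q,j}c_{Q,j}e_{Q,j},\qquad\sum_{Q,j}|c_{Q,j}|\le Ch^{-d}\|f\|_1. \tag{S.2}
$$

Put $p=3L$. Since $nh^d\ge L$, Bernstein's inequality and a union bound give

$$
\Big(\mathbb E\max_{Q,j}|\mathcal S_n(e_{Q,j})|^p\Big)^{1/p}\le Ch^da_h.
$$

Next consider $\sigma_\theta-\Pi_h\sigma_\theta$ with $\|\theta\|=1$. It is bounded by $Ch$ and vanishes on every cube not crossed by the neuron's hyperplane. The crossed cubes have total volume at most $Ch$, so its second moment is at most $Ch^3$. It is also $C$-Lipschitz in $\theta$ in the supremum norm. Bernstein's inequality on an $n^{-3}$-net of the sphere gives, whenever $nh\ge L$,

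$$
\Big(\mathbb E\sup_{\|\theta\|=1}|\mathcal S_n(\sigma_\theta-\Pi_h\sigma_\theta)|^p\Big)^{1/p}\le Cb_h. \tag{S.3}
$$

Integrating over a representing measure bounds $|\mathcal S_n(f-\Pi_hf)|$ by $V_1(f)$ times this supremum.

Consequently, on the ball $\{\|f\|_1+h^{(d+3)/2}V_1(f)\le\varrho\}$, the supremum of $|\mathcal S_n(f)|$ has $L_p$ norm at most $Ca_h\varrho$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) with the convex function $u\mapsto u^p$. The supremum of $|(P_n-P)\varphi|$ on that ball then has $L_p$ norm at most $C\Lambda a_h\varrho$.

By Markov's inequality, it exceeds $e$ times this bound with probability at most $n^{-3}$. A union bound over the $O(L^2)$ dyadic choices of $h$ and of $\varrho\in[n^{-1},Cn^4]$ proves the lemma. ∎

### S.3 Proofs of Proposition 3.4 and Theorem 3.5

Write $\hat f=\hat f_\lambda$. Comparison with zero gives $V_1(\hat f)\le B/\lambda\le Cn^2$. We may therefore apply Lemma 3.3 to $\hat f-f_0$, with

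$$
\varphi(u;Z)=W\{\ell(Af_0(X)+Au)-\ell(Af_0(X))\}.
$$

Optimality of $\hat f$ yields

$$
\mathcal E(\hat f)+\lambda V_1(\hat f)\le\mathcal E(f_0)+\lambda V_1(f_0)+Ca_h\|\hat f-f_0\|_1+Cb_h\{V_1(\hat f)+V_1(f_0)\}+C/n.
$$

Take $C_1\ge2C$ to absorb the term $Cb_hV_1(\hat f)$. Use the triangle inequality through $f_*$ in the $L_1$ term. For $a_h\le c_1$, inequality (S.1) and Lemma 3.1 give

$$
Ca_h\|f-f_*\|_1\le\tfrac12\mathcal E(f)+C'a_h^2
$$

for both $f=\hat f$ and $f=f_0$. Since $1/n\le a_h^2$, the proposition follows.

For the theorem, take $f_0$ from Lemma 3.2(a) with $\delta=\delta_n$. Then $V_1(f_0)\le Cn^2$ and $\mathcal E(f_0)+\lambda V_1(f_0)\le C\delta_n^2$. Choose a dyadic $h\asymp\delta_n^{(r+3)/\{t(d+3)\}}$. For this choice, $a_h\asymp\delta_n$ and $b_h\asymp\lambda_n$. Decreasing $h$ by a constant factor ensures $C_1b_h\le\lambda_n$. Proposition 3.4 and Lemma 3.1 give both conclusions. ∎

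### S.4 Proof of Theorem 3.6

#### S.4.1 Construction of the trial

Write $x=(y,z)$ with $y\in[0,1]^r$. Set

$$
\gamma=\frac12+\frac d6,\qquad\eta=L^{-2\gamma-3},\qquad\varepsilon=\delta_nL^{-K_0},
$$

where the constant $K_0$ is chosen below. Let $k$ be dyadic with $k\asymp\varepsilon^{1/t}/\eta$ and with a sufficiently large implied constant. Choose dyadic $h_0<h_1$ with

$$
a_{h_0}\asymp L^{-\gamma-1},\qquad a_{h_1}\asymp\varepsilon L^{\gamma+1}.
$$

The quantities $\varepsilon$, $k$, $h_1$ and $\sqrt{L/n}/\varepsilon$ all tend to zero at polynomial rates.

Choose $K_0$ so large that

$$
L^{\gamma+3/2}k^{(r+3)/2}=o\big(h_1^{(d+3)/2}\big). \tag{S.4}
$$

To see that this is possible, raise both sides to the power $2d/(d+3)$ and use $h_1^d\asymp L^{-2\gamma-1}/(n\varepsilon^2)$. The requirement becomes $n\varepsilon^{2+d_*/t}L^C\to0$, with $C$ independent of $K_0$. But $n\varepsilon^{2+d_*/t}=L^{1-K_0(2+d_*/t)}$.

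We next fix two cutoff functions and two constants.

- Let $\chi_2$ be smooth and nonzero, with values in $[0,1]$ and compact support in $(0,1)^d\cap\{y_1>1/2\}$.
- Put $c_2=\int\chi_2/\{16V_1(\chi_2)\}$, which is positive by Lemma 3.2(b).
- Let $C_0$ be such that every $f\in\mathcal F_1$ is $C_0V_1(f)$-Lipschitz. Choose a dyadic $\kappa\le1/4$ with $2\kappa\sqrt d\,C_0<c_2$.
- Let $\chi_1$ be smooth, with values in $[0,1]$ and compact support in $(0,1)^d\cap\{y_1<\kappa\}$, and equal to one on a fixed dyadic cube $Q_0$.

Partition $[\kappa,1]\times[0,1]^{r-1}$ into dyadic cubes $Q$ of side $k$. On $Q$, let $\beta_Q$ equal $-1$ on the middle half in the $y_1$ direction and $+1$ on the two outer quarters. Set it to zero elsewhere. Thus $\beta_Q$ is orthogonal to affine functions. For signs $s_Q$, define

$$
\psi(y)=\sum_Qs_Q\beta_Q(y).
$$

**Lemma S.1.** *The signs can be chosen so that, for all $f\in\mathcal F_1$,*

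$$
\Big|\int f\psi\chi_2\Big|\le Ck^{(r+3)/2}\sqrt L\,V_1(f).
$$

*Proof.* Fix $\|\theta\|=1$ and $z$, and set

$$
c_Q=\int\beta_Q(y)\chi_2(y,z)\sigma_\theta(y,z)\,dy.
$$

Lipschitz continuity of $\chi_2\sigma_\theta$ gives $|c_Q|\le Ck^{r+1}$. The neuron's hyperplane crosses at most $Ck^{1-r}$ cubes. On every other cube, $\chi_2\sigma_\theta$ has bounded second derivatives, so $|c_Q|\le Ck^{r+2}$. Hence

$$
\sum_Qc_Q^2\le C\big(k^{1-r}k^{2r+2}+k^{-r}k^{2r+4}\big)\le Ck^{r+3}.
$$

By Minkowski's inequality, the same bound holds for the coefficients integrated over $z$.

Take independent random signs. Hoeffding's inequality and a union bound over a $k^{(r+3)/2}$-net of the sphere show that, with positive probability, the claimed bound holds for all normalized neurons. Integration over a representing measure proves the lemma. ∎

Fix these signs. Let $\tilde\psi$ be the convolution of $\psi$ with a smooth probability density of the standard rescaled form, supported in a ball of radius $\eta k$. Define

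$$
f_*(x)=\varepsilon\{\tfrac12+\tilde\psi(y)\}.
$$

Its Hölder norm is at most $C\varepsilon(\eta k)^{-t}\le1$, by the choice of $k$.

Outside an exceptional set of volume $C\eta$, we have $\tilde\psi=\psi$. Off that set, $f_*=3\varepsilon/2$ where $\psi=1$, and $f_*=-\varepsilon/2$ where $\psi=-1$. On a fixed neighborhood of $\operatorname{supp}\chi_1$, we have $f_*=\varepsilon/2$.

Let $X$ be uniform, let $\pi=1/2$, and let $R$ be Bernoulli with mean $\mu_A=\{1+A\,T(f_*)\}/2$. This trial belongs to $\mathcal P$. The rest of the proof uses only the uniformity of $X$ and the properties

$$
W\in\{0\}\cup[1,2],\qquad\mathbb E[W\mid X]=1,\qquad\mathbb E[WA\mid X]=T(f_*). \tag{S.5}
$$

It suffices to show that $\hat f=\hat f_\lambda$ has the wrong sign on a set of volume at least $L^{-C}$ on which $|f_*|\ge\varepsilon/2$. The regret is then at least $c\varepsilon L^{-C}$.

#### S.4.2 Preliminary bounds

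Every event used below is independent of the choice of $\lambda$ and of the minimizer. Their total failure probability is at most $C/L$. We first impose Proposition 3.4 with $f_0=0$, and Lemma 3.3 for the four functions

$$
WAu,\qquad WT(u)\chi_2(X),\qquad WT(u)_-\chi_1(X),\qquad W(Au)_-.
$$

We also impose the Hoeffding bounds $|(P_n-P)(WA\chi_j)|\le C\sqrt{L/n}$ for $j=1,2$.

Perturbing $\hat f$ in a direction $v\in\mathcal F_1$ in (2) gives

$$
|P_n[W\{A-T(\hat f)\}v]|\le2\lambda V_1(v). \tag{S.6}
$$

If $h\in[h_0,h_1]$ and $\lambda\ge C_1b_h$, then $\varepsilon\le a_h=o(1)$. Proposition 3.4 and Lemma 3.1 give

$$
\int\omega(\hat f)+\lambda V_1(\hat f)\le Ca_h^2,\qquad\|\hat f\|_1\le Ca_h. \tag{S.7}
$$

In this range, each of the four empirical-process deviations at $\hat f$ is therefore at most $Ca_h^2$.

Define

$$
\lambda_0=C_1b_{h_0},\qquad\lambda_1=C_1b_{h_1},\qquad\lambda_2=c_2\varepsilon.
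$$

Then $\lambda_0<\lambda_1=o(\varepsilon)$. We treat the four resulting ranges of $\lambda$ separately.

#### S.4.3 Large penalties: $\lambda\ge\lambda_2$

Compare $\hat f$ with zero and use $\ell(u)\ge\ell(0)-u/2$. Lemma 3.3 with $h=1$, applied to the linear function $WAu$ and rescaled by homogeneity, gives

$$
\lambda V_1(\hat f)\le\tfrac12P_n(WA\hat f)\le\tfrac\varepsilon2\|\hat f\|_1+C\sqrt{L/n}\,V_1(\hat f).
$$

Hence $V_1(\hat f)\le\|\hat f\|_\infty/c_2$.

By the choice of $\kappa$, either $\hat f\equiv0$, or $\hat f$ has constant sign on a dyadic cube of side $2\kappa$ containing a maximizer of $|\hat f|$. In both cases the rule is constant on some dyadic cube of that size. Each of the sets $\{\psi=1\}$ and $\{\psi=-1\}$ occupies at least a quarter of the cube. After removing the exceptional set, the rule is wrong on volume at least $c-C\eta\ge c/2$.

#### S.4.4 Erased signal: $\lambda_1\le\lambda\le\lambda_2$

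We have $\int\psi\chi_2=O(k)$ and $\|\tilde\psi-\psi\|_1=O(\eta)$. Thus

$$
\int T(f_*)\chi_2=\{\tfrac14+o(1)\}\,\varepsilon\int\chi_2.
$$

Apply (S.6) with $v=\chi_2$, and use (S.7) with $h=h_1$. Since $a_{h_1}^2=o(\varepsilon)$, the definition of $c_2$ gives

$$
\int T(\hat f)\chi_2\ge\{\tfrac18-o(1)\}\,\varepsilon\int\chi_2. \tag{S.8}
$$

On the other hand, (S.7) gives

$$
V_1(\hat f)\le Ca_{h_1}^2/b_{h_1}=Ca_{h_1}h_1^{-(d+3)/2}.
$$

Lemma S.1 and (S.4) then imply

$$
\Big|\int T(\hat f)\psi\chi_2\Big|\le\frac12\Big|\int\hat f\psi\chi_2\Big|+\int\omega(\hat f)=o(\varepsilon). \tag{S.9}
$$

On $\operatorname{supp}\chi_2$, the function $(1-\psi)/2$ is the indicator of $\{\psi=-1\}$. Subtracting (S.9) from (S.8) yields

$$
\int_{\{\psi=-1\}}T(\hat f)\chi_2\ge c\varepsilon.
$$

Since $\int T(\hat f)^2\le Ca_{h_1}^2$, the Cauchy–Schwarz inequality gives

$$
\operatorname{vol}\{\hat f>0,\ \psi=-1\}\ge c\varepsilon^2/a_{h_1}^2\ge cL^{-2\gamma-2}.
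$$

The exceptional set has volume at most $CL^{-2\gamma-3}$. On the rest of the displayed set, $f_*=-\varepsilon/2$ and the rule is wrong.

#### S.4.5 Fitted noise: $\lambda_0\le\lambda\le\lambda_1$

We first prove an empirical statement, which is also needed for smaller penalties.

**Lemma S.2.** *With probability at least $1-1/n$, for all dyadic $h\in[h_0,h_1]$ and all $0<\lambda\le3C_1b_h$,*

$$
P_n\{WT(\hat f)_-\chi_1\}\ge c\,a_hL^{-\gamma}.
$$

*Proof.* Choose a dyadic $h'\in[C_2L^{1/3}h,\,2C_2L^{1/3}h]$, where $C_2$ is a large constant. Put $a'=(nh'^d)^{-1/2}\asymp a_hL^{-\gamma}$. Then $\varepsilon=o(a')$.

Fix a nonzero smooth bump with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\phi_Q$ be its rescaling to a dyadic cube $Q\subset Q_0$ of side $h'$. Define

$$
v=\sum_Q\operatorname{sign}\{P_n(WA\phi_Q)\}\,\phi_Q.
$$

We have $|v|\le\chi_1$ and $\|v\|_{H^j}\le Ch'^{-j}$ for each fixed integer $j$. Sobolev interpolation and Lemma 3.2(b) give $V_1(v)\le Ch'^{-(d+3)/2}$. Hence

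$$
\lambda V_1(v)\le CC_2^{-3/2}a', \tag{S.10}
$$

with $C$ independent of $C_2$.

Each variable $WA\phi_Q(X)$ is bounded by two and has variance comparable to $h'^d$. As $nh'^d\ge1$, its centered sum over the sample has second moment comparable to $nh'^d$ and fourth moment at most $C(nh'^d)^2$. Hölder's inequality, together with $\mathbb E|Y|\ge\frac12\mathbb E|Y-\mathbb EY|$, gives

$$
\mathbb E|P_n(WA\phi_Q)|\ge c\sqrt{h'^d/n}.
$$

Summing over the cubes shows that $P_n(WAv)=\sum_Q|P_n(WA\phi_Q)|$ has mean at least $ca'$, with $c$ independent of $C_2$.

Changing one record changes this sum by at most $4/n$. By the bounded-differences inequality, it is within $C\sqrt{L/n}=o(a')$ of its mean for all the $O(L)$ scales, outside an event of probability $n^{-2}$.

For sufficiently large $C_2$, inequalities (S.6) and (S.10) now give

$$
P_n\{W|T(\hat f)|\chi_1\}\ge P_n\{WT(\hat f)v\}\ge ca'.
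$$

Applying (S.6) with $\chi_1$, and using the Hoeffding bound above, gives $|P_n\{WT(\hat f)\chi_1\}|\le C\varepsilon=o(a')$. The identity $T_-=(|T|-T)/2$ completes the proof. ∎

For $\lambda\in[\lambda_0,\lambda_1]$, choose a dyadic $h\in[h_0,h_1]$ with $C_1b_h\le\lambda\le3C_1b_h$. Lemmas S.2 and 3.3 and (S.7) give

$$
\int T(\hat f)_-\chi_1\ge ca_hL^{-\gamma}-Ca_h^2\ge\tfrac c2a_hL^{-\gamma},
$$

because $a_h\le CL^{-\gamma-1}$. Since $\int T(\hat f)^2\le Ca_h^2$, the set $\{\hat f<0\}\cap\operatorname{supp}\chi_1$ has volume at least $cL^{-2\gamma}$. There $f_*=\varepsilon/2$, so the rule is wrong.

#### S.4.6 Near interpolation: $0<\lambda\le\lambda_0$

In this range (S.7) is unavailable. We instead show that negative values at sample points force negative values nearby. Bounding an interpolant through local bumps is an idea used for kernels by Rakhlin and Zhai (2019) and Buchholz (2022). Put

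$$
D_n=n^{(d+3)/(2d)},\qquad M=\log(1/\lambda)\ge L/2,\qquad f=\hat f/M.
$$

**Step 1: an interpolant of small norm.** Let $X_{i'}$ be the nearest neighbor of $X_i$. Let $\rho_i\le\rho_i'$ be the distances from $X_i$ to its nearest and second-nearest neighbors. Since $d\ge2$, all $\rho_i$ are at least $n^{-2}$ with probability at least $1-Cn^{-2}$.

For $u\le u'$,

$$
\mathbb P(\rho_i\le u,\ \rho_i'\le u')\le C\min(1,nu^d)\min(1,nu'^d).
$$

Summing over dyadic $u$ and $u'$, and using $d\ge2$, gives

$$
\mathbb E\big[\rho_i^{-2}\rho_i'^{-1}\mathbb I\{\rho_i\ge n^{-2}\}\big]\le Cn^{3/d}L.
$$

Thus, with probability at least $1-C/L$,

$$
\sum_i\rho_i^{-2}\rho_i'^{-1}\le D_n^2L^2. \tag{S.11}
$$

Take a smooth $\phi$ supported in the open unit ball, with $\phi(0)=1$, and define

$$
v_i(x)=\phi\Big(\frac{x-X_i}{\rho_i'}\Big)\frac{(x-X_{i'})^\top(X_i-X_{i'})}{\rho_i^2}.
$$

Then $v_i(X_j)=\mathbb I\{i=j\}$. Its derivatives of order $j$ are bounded by $C(\rho_i'/\rho_i)\rho_i'^{-j}$.

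Group the indices into the $O(L)$ dyadic classes $I_\varrho=\{i:\varrho\le\rho_i'<2\varrho\}$. An open ball of radius $\varrho/2$ contains at most two points of $I_\varrho$, so the supports within a class have bounded overlap. Interpolation between integer Sobolev orders gives

$$
\Big\|\sum_{i\in I_\varrho}A_iv_i\Big\|_{H^{(d+3)/2}}^2\le C\varrho^{-1}\sum_{i\in I_\varrho}\rho_i^{-2}.
$$

By (S.11), Lemma 3.2(b) and the Cauchy–Schwarz inequality over the classes, $v=\sum_iA_iv_i$ satisfies $V_1(v)\le D_nL^2$. Also $A_iv(X_i)=1$ for every $i$. Comparing $\hat f$ with $Mv$ in (2) yields

$$
P_n\{W\ell(A\hat f)\}+\lambda V_1(\hat f)\le2\lambda+\lambda MD_nL^2\le2\lambda MD_nL^2. \tag{S.12}
$$

In particular, $V_1(f)\le2D_nL^2$.

**Step 2: an $L_1$ bound.** Comparison with zero and $u_-\le\ell(u)$ give $P_n\{W(Af)_-\}\le1$. By (S.5), $P\{W(Af)_-\}\ge\|f\|_1/4$.

Apply Lemma 3.3 with $h=h_0$. We have $a_{h_0}=o(1)$, and $b_{h_0}D_n=(nh_0^d)^{3/(2d)}\sqrt L$ is at most a power of $L$. Hence $\|f\|_1\le L^{C_3}$ for a constant $C_3$. Thus $f$ belongs to the deterministic class

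$$
\mathcal G=\{v:\ \|v\|_1\le L^{C_3},\ V_1(v)\le2D_nL^2\}.
$$

**Step 3: many negative sample points.** Lemma S.2 with $h=h_0$ gives $P_n\{WT(\hat f)_-\chi_1\}\ge cL^{-2\gamma-1}$. Since $WT(u)_-\le\min(2,u_-)$, a fraction at least $cL^{-2\gamma-1}$ of the indices satisfy

$$
W_i>0,\qquad X_i\in\operatorname{supp}\chi_1,\qquad\hat f(X_i)\le-cL^{-2\gamma-1}.
$$

If $\lambda\ge n^{-10}$, then $M\le10L$. If $\lambda<n^{-10}$, then (S.12) gives $\ell(A_i\hat f(X_i))\le\lambda^{1/2}$ whenever $W_i>0$, so $|\hat f(X_i)|\ge M/3$ at all such points. In either case, with $q=L^{-2\gamma-3}$,

$$
\#\{i:\ X_i\in\operatorname{supp}\chi_1,\ f(X_i)\le-q\}\ge qn. \tag{S.13}
$$

**Step 4: local resampling.** Put $J=\lceil L/q\rceil$. Choose dyadic $\tau<h$, specified below, with $nh^d\le1$ and $nh\ge L$. Set $X_i^1=X_i$, and draw $X_i^2,\dots,X_i^J$ independently and uniformly from the dyadic cube of side $\tau$ containing $X_i$. These $J$ points are exchangeable. For $v\in\mathcal G$, define

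$$
F_i(v)=\min\Big\{1,\ q^{-1}\Big(\min_{2\le j\le J}\{v(X_i^j)-v(X_i^1)\}\Big)_+\Big\}.
$$

This quantity is positive only if the first point is the strict minimizer of $v$ among the $J$ points. Therefore $\mathbb EF_i(v)\le1/J$ for each fixed $v$.

We use the vector contraction inequality of Maurer (2016). It states that composing a vector-valued class with $\Lambda$-Lipschitz functions gives Rademacher complexity at most $\sqrt2\Lambda$ times that of the class with an independent sign on each coordinate. The function $F_i$ is $q^{-1}$-Lipschitz in the $J-1$ differences. Symmetrization and contraction give

$$
\mathbb E\sup_{v\in\mathcal G}\frac1n\sum_iF_i(v)\le\frac1J+\frac{CJ}{q}\,\mathfrak R,
\qquad
\mathfrak R=\mathbb E\sup_{v\in\mathcal G}\Big|\frac1n\sum_i\xi_i\{v(X_i^2)-v(X_i^1)\}\Big|.
$$

To bound $\mathfrak R$, split $v$ into $\Pi_hv$ and its remainder. The two points $X_i^1,X_i^2$ lie in the same cube of side $h$, and each $e_{Q,j}$ changes between them by at most $C\tau/h$. Since $nh^d\le1$, the expected maximum number of sample points in a cube is at most $CL$. Equation (S.2) controls the projected part. Equation (S.3), applied to each of the two uniform samples, controls the remainder. We obtain

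$$
\mathfrak R\le C\,\frac\tau h\,\frac{L^{C_3+1}}{nh^d}+C(nh^d)^{3/(2d)}L^{5/2}.
$$

First take $nh^d$ comparable to a sufficiently negative power of $L$. Then take $\tau/h$ comparable to a sufficiently negative power of $L$. This makes $(CJ/q)\mathfrak R\le1/J$, while $n\tau^d\ge L^{-C}$. The condition $nh\ge L$ holds because $d\ge2$.

By conditional Jensen's inequality and Markov's inequality, with probability at least $1-8/L$,

$$
\sup_{v\in\mathcal G}\frac1n\sum_i\mathbb E[F_i(v)\mid\text{data}]\le\frac q4. \tag{S.14}
$$

Apply (S.14) to $v=f$. Let $p_i$ be the proportion of the $\tau$-cube containing $X_i$ on which $f<0$. If $f(X_i)\le-q$ and $p_i\le1/(2J)$, then $F_i(f)=1$ with conditional probability at least $1/2$. By (S.14), at most $qn/2$ indices have both properties. Hence at least $qn/2$ of the indices in (S.13) have $p_i>1/(2J)$.

With probability at least $1-1/n$, no $\tau$-cube contains more than $L$ sample points. The volume of $\{\hat f<0\}$ in the cubes meeting $\operatorname{supp}\chi_1$ is therefore at least

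$$
\frac{qn}{2L}\cdot\frac{\tau^d}{2J}\ge L^{-C}.
$$

On these cubes $f_*=\varepsilon/2$, so the rule is wrong.

The four ranges cover all $\lambda>0$. In each, the regret is at least $c\varepsilon L^{-C}$, which proves Theorem 3.6. ∎

### S.5 Proof of Corollary 3.7

Part (a) follows from Theorems 3.5 and 3.6, since regret is at most $B$. The first statement of (b) follows from Lemma 3.1.

For the constrained estimator with $D>0$, Slater's condition provides a multiplier $\lambda\ge0$ such that every constrained minimizer solves (2). The multiplier cannot be zero. Indeed, some $W_i$ is positive by Lemma S.2, and adding the interpolant from Section S.4.6 strictly decreases the empirical loss. Thus Theorem 3.6 applies. For $D=0$ the rule is constant, and the argument of Section S.4.3 applies.

For (c), the main effect in the constructed trial is $1/2$. RWL then uses weight $|R-1/2|/\pi=1$ and label $A\operatorname{sign}(R-1/2)$. This label has conditional mean $T(f_*)$, so (S.5) holds. The resulting objective is also that of unweighted logistic classification. ∎

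### S.6 Proof of Theorem 3.8

Take $f_0$ from Lemma 3.2(a) with $\delta=\epsilon_n$. It has at most $m$ neurons, $\mathcal E(f_0)\le C\epsilon_n^2$, and $\lambda$ times its cost is at most $C\epsilon_n^2$.

Every minimizer $\hat f$ has cost at most $B/\lambda\le Bn^2$. After normalizing the neurons and discretizing the parameters, the networks of width $m$ with this cost have an $n^{-1}$-cover in the supremum norm of log-cardinality at most $CmL$. Add $f_0$ to the cover.

Let $\bar f$ denote $f$ clipped to $[-L,L]$, and put

$$
G_f=W\{\ell(A\bar f(X))-\ell(Af_*(X))\}.
$$

We have $|G_f|\le CL$. By Lemma 3.1,

$$
PG_f^2\le C\int(\bar f-f_*)^2\le CL\,PG_f.
$$

Bernstein's inequality and a union bound show that, with probability at least $1-1/n$, every element of the cover satisfies

$$
PG_f\le2P_nG_f+CmL^2/n,\qquad P_nG_f\le2PG_f+CmL^2/n.
$$

The first inequality extends to $\hat f$ at an additional cost of $C/n$.

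Clipping increases the logistic loss by at most $1/n$, and it leaves $f_0$ unchanged. Optimality therefore gives $P_nG_{\hat f}\le P_nG_{f_0}+C\epsilon_n^2$. Combining these bounds yields

$$
\mathcal E(\bar{\hat f})\le C(\epsilon_n^2+mL^2/n)\le C\epsilon_n^2L^2.
$$

Clipping preserves the treatment rule, so Lemma 3.1 completes the proof. ∎

## References

Ardeshir, N., Hsu, D. and Sanford, C. (2023). Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *Conference on Learning Theory*.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 608–633.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research* 18(19), 1–53.

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Annals of Statistics* 47, 2261–2285.

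Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *Conference on Learning Theory*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, W., Liu, F. and Shi, L. (2026). Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: approximation and path-norm controlled generalization. arXiv:2605.18468.

Mao, T., Siegel, J. W. and Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

Parhi, R. and Nowak, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory* 69, 1125–1140.

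Parkinson, S., Ongie, G. and Willett, R. (2025). ReLU neural networks with linear layers are biased towards single- and multi-index models. *SIAM Journal on Mathematics of Data Science*.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *Conference on Learning Theory*.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48, 1875–1897.

Wang, Y.-X., Sharpnack, J., Smola, A. J. and Tibshirani, R. J. (2016). Trend filtering on graphs. *Journal of Machine Learning Research* 17(105), 1–41.

Wang, Z. (2026). Neural networks of outcome weighted learning for individualized treatment rules. arXiv:2607.16407.

Yang, Y. (1999). Minimax nonparametric classification, Part I: rates of convergence. *IEEE Transactions on Information Theory* 45, 2271–2284.

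Yang, Y. and Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *Journal of Machine Learning Research* 25. arXiv:2306.08321.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association* 107, 1106–1118.

Zhou, X., Mayer-Hamblett, N., Khan, U. and Kosorok, M. R. (2017). Residual weighted learning for estimating individualized treatment rules. *Journal of the American Statistical Association* 112, 169–187.
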